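\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Task-Skewness Bound for Related Machine Scheduling under Arbitrary Precedence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs made of parallel, non-preemptive tasks are to be run on $m$ machines of different speeds, subject to an arbitrary precedence order on the jobs, so as to minimize the weighted sum of completion times. Aggarwal, Lan, Subramaniam, and Xu obtained the approximation ratio $2(1+(m-1)/D)$ for zero release times and $1+2(1+(m-1)/D)$ in general, where $D$ is the least ratio of the size of a job to the size of its largest task. Their algorithm, S-PC, solves a linear program with exponentially many constraints by the ellipsoid method. We give a short, self-contained proof of both ratios, which shows that no linear program needs to be solved. A backward version of Smith's rule orders $N$ jobs in $O(N^2)$ arithmetic operations and has the same guarantees. The proof also covers S-PC itself. As in the original analysis, waiting times are counted when a task is assigned to a machine.
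\end{abstract}

\begin{IEEEkeywords}
Related Machines, Precedence Constraints, Weighted Completion Time, Local Ratio.
\end{IEEEkeywords}

\section{Introduction}

Data-processing workloads are commonly split into stages. A stage consists of many tasks that can run in parallel, it can begin only when certain other stages have ended, and the servers that run it often differ in speed. Aggarwal, Lan, Subramaniam, and Xu~\cite{ALSX} model each stage as a job in a directed acyclic graph and minimize the weighted sum of job completion times on $m$ related machines. Let $D$ be their task-skewness product, the least ratio of the size of a job to the size of its largest task, and put
\[
\rho=1+\frac{m-1}{D}.
\]
Their main result~\cite[Theorem~2]{ALSX} is that the algorithm S-PC has approximation ratio $2\rho$ for zero release times and $1+2\rho$ for arbitrary release times.

S-PC lists the jobs by their completion times in a linear program (LP) with exponentially many constraints. Two facts about this LP are taken from Murray, Khuller, and Chao~\cite{MKC}. The first is that it is a relaxation, which is proved by applying Queyranne's inequality~\cite{Q} on each machine and combining the results by Cauchy--Schwarz. The second is a characterization of its most violated constraint, which permits the use of the ellipsoid method.

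For $m=1$ the two ratios are the classical LP-based bounds $2$ and $3$ of Hall, Schulz, Shmoys, and Wein~\cite{HSSW}. The second was later improved to $2+\epsilon$, again with an LP~\cite{SY}. For one machine and zero release times, the LP can be replaced by network flows (see, e.g.,~\cite{CM}), or by the round-robin rule of J\"ager and Warode~\cite{JW}, which is the simplest earlier approach known to us. They simulate a preemptive schedule, bound its cost by inductively contracting an optimal schedule, and then turn it into a sequence. Together with list scheduling, their rule would give the ratio $2\rho$. It does not handle release times, and it says nothing about S-PC.

In this paper we derive both ratios from one observation. Every set $S$ of jobs carries an explicit probability distribution on its sinks, under which the mean completion time in any schedule is at least the latest release time in $S$, and at least half the time the machines need for the work of $S$. Peeling these distributions off the weight vector produces a job order together with a proof of its quality. The same observation bounds the order used by S-PC in one line. Table~\ref{tab} compares the ingredients.

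\begin{table*}[t]
\centering
\caption{Ingredients used to obtain the ratios $2\rho$ (zero release times) and $1+2\rho$ (arbitrary release times).}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Proof in \cite{ALSX}, using \cite{MKC}} & \textbf{This paper}\\
\hline
Bound on the optimum & Queyranne's inequality on each machine, Cauchy--Schwarz & One comparison of areas\\
\hline
Bound on the schedule & Three steps, then an extension to release times & Two steps, release times included\\
\hline
Polynomial-time job order & Exponential-size LP, separation lemma, ellipsoid method & Backward ratio rule, $O(N^2)$ operations\\
\hline
\end{tabular}
\end{table*}

No earlier result is used in our proofs, but several earlier ideas are. The comparison of areas in Lemma~\ref{lem:area} is a form of the mean-busy-time argument~\cite{GQSSW}. The averaging over machines in Lemma~\ref{lem:list} goes back to~\cite{GIS} and is also the one in~\cite{MKC,ALSX}. Bounding a prefix by its largest LP value is the idea of~\cite{HSSW}. Running Smith's rule~\cite{Smith} backwards while reducing the weights is a local-ratio method~\cite{BE}. It was used by Mastrolilli et al.~\cite{MQSSU} without precedence constraints, and the test of the latest release time against the load appears in~\cite{DGK,AKPY}. Finally, passing job sizes to successors mirrors the passing of weights to predecessors in~\cite{JW}.

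Our contribution is the combination of these ideas, which gives the following.
\begin{itemize}
\item Both ratios are attained by an elementary polynomial-time algorithm, without LP solving, separation, flows, or an auxiliary preemptive schedule.
\item The same two-step proof gives both ratios for S-PC, for every optimal LP solution, every way of breaking ties, and every order of the tasks within a job.
\end{itemize}
Section~\ref{sec:model} fixes the model, Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:proof} proves the ratios.

\section{System Model and Problem Formulation}\label{sec:model}

There is a set $\mathcal J$ of $N$ jobs. Job $j$ has a weight $w_j\ge0$, a release time $r_j\ge0$, and $t_j$ tasks of total size $p_j>0$, the largest of which has size $p_{j,1}$. The machines have speeds $v_1\ge\dots\ge v_m>0$. A machine runs one task at a time, and a task of size $x$ assigned to machine $l$ occupies it for an uninterrupted period of length $x/v_l$. Tasks of one job may run simultaneously on different machines.

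The completion time $C_j$ is the time at which the last task of job $j$ ends. No task of $j$ may start before $r_j$, nor before $C_i$ if $(i,j)$ is an arc of a given directed acyclic graph $(\mathcal J,E)$. The objective is to minimize $\sum_j w_jC_j$, and $C_j^{OPT}$ denotes the completion time of $j$ in an optimal schedule.

Let $\mu=\sum_l v_l$, and let $\mu_j$ be the sum of the $\min\{t_j,m\}$ largest speeds. Thus work is done at total rate at most $\mu$, and on job $j$ at rate at most $\mu_j$. Since $D=\min_j p_j/p_{j,1}$, the size $x$ of any task of job $j$ satisfies
\begin{equation}\label{eq:skew}
p_j+(m-1)x\le\rho p_j .
\end{equation}
For a nonempty set $S$ of jobs, write $p(S)=\sum_{j\in S}p_j$, $r(S)=\max_{j\in S}r_j$, and
\[
B(S)=\max\Big\{r(S),\,\frac{p(S)}{2\mu}\Big\}.
\]
Enlarging $S$ cannot decrease $B(S)$. A \emph{sink} of $S$ is a job of $S$ with no arc to another job of $S$. We write $y^+=\max\{y,0\}$.

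\section{Approximation Algorithm}\label{sec:alg}

We first bound the completion times of an arbitrary schedule from below. We then use this bound to order the jobs.

\subsection{Necessary Constraints}

\begin{lemma}\label{lem:area}
The completion times of any feasible schedule satisfy
\begin{align}
\sum_{j\in S}p_jC_j&\ge\frac{p(S)^2}{2\mu}+\sum_{j\in S}\frac{p_j^2}{2\mu_j},
 &&\emptyset\ne S\subseteq\mathcal J,\label{eq:load}\\
C_j&\ge r_j+p_j/\mu_j, && j\in\mathcal J,\label{eq:rel}\\
C_j&\ge C_i+p_j/\mu_j, &&(i,j)\in E.\label{eq:prec}
\end{align}
\end{lemma}

\begin{proof}
Job $j$ is processed at rate at most $\mu_j$, which gives \eqref{eq:rel} and \eqref{eq:prec}. Bounding from both sides the work of $S$ that remains at time $\tau\ge0$, we get
\[
\big(p(S)-\mu\tau\big)^+\le\sum_{j\in S}\min\big\{p_j,\ \mu_j(C_j-\tau)^+\big\}.
\]
Integrate over $\tau\ge0$. The left side gives a triangle of area $p(S)^2/(2\mu)$, and the $j$th term on the right gives a trapezoid of area $p_jC_j-p_j^2/(2\mu_j)$. This is \eqref{eq:load}.
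\end{proof}

For a nonempty set $S$, define a probability vector $a^S$ as follows. If $r(S)>p(S)/(2\mu)$, put mass $1$ on a job of $S$ released at time $r(S)$. Otherwise put mass $p_j/p(S)$ on each $j\in S$. Then move each mass along arbitrarily chosen arcs within $S$ until it reaches a sink of $S$, and let $a^S_j$ be the total mass that ends on $j$. Every vector $C$ obeying \eqref{eq:load}--\eqref{eq:prec} satisfies
\begin{equation}\label{eq:key}
B(S)\le\sum_{j\in S}a^S_jC_j .
\end{equation}
Indeed, this holds before the masses are moved, by \eqref{eq:rel} in the first case and by \eqref{eq:load} in the second. By \eqref{eq:prec}, no move decreases the right side.

\subsection{Proposed Algorithm}

Our algorithm, which we call B-PC (for ``backward''), differs from S-PC in how it orders the jobs.

\smallskip
\noindent\textbf{Order of B-PC.} Start with $S=\mathcal J$ and residual weights $u=w$. While $S$ is nonempty:
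\begin{enumerate}
\item Among the jobs with $a^S_s>0$, choose $s$ minimizing $u_s/a^S_s$, and call this minimum $\lambda_S$.
\item Put $s$ in position $|S|$, replace $u$ by $u-\lambda_Sa^S$, and remove $s$ from $S$.
\end{enumerate}

\smallskip
\noindent\textbf{Order of S-PC}~\cite{ALSX}\textbf{.} Let $C^{LP}$ minimize $\sum_jw_jC_j$ subject to \eqref{eq:load}--\eqref{eq:prec}, and sort the jobs by nondecreasing $C^{LP}_j$.

\smallskip
Both orders respect the arcs, the first because $s$ is a sink of $S$, and the second by \eqref{eq:prec}. Both algorithms then proceed as follows.

\smallskip
\noindent\textbf{List scheduling.} Take the jobs in order, and the tasks of each job in any order (S-PC takes the largest first). Append each task to a machine on which it would finish earliest, given that it starts as soon as that machine is free, its job is released, and the predecessors of its job are complete.

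\smallskip
The proof below applies unchanged if each job waits for all earlier jobs in the list, and not just for its predecessors.

\subsection{Complexity of B-PC}

Fix a topological order of the jobs once. To compute $a^S$, sweep through $S$ in this order and let each non-sink hand its accumulated mass to one remaining successor. A round then takes $O(N)$ arithmetic operations, and deleting arcs takes $O(|E|)$ in total. Hence the ordering takes $O(N^2)$ operations. List scheduling takes a further $O(|E|+m\sum_jt_j)$.

The numbers also stay short. Choose units so that sizes and weights are integers. Then $A=p(S)a^S$ is an integer vector, and we may update $u$ to $A_su-u_sA$. This is a positive multiple of $u-\lambda_Sa^S$, so the order is unaffected, and the largest entry of $u$ grows by a factor of at most $p(\mathcal J)$ per round. Thus B-PC runs in polynomial time on rational input.

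\section{Proof of the Approximation Ratio}\label{sec:proof}

\begin{theorem}\label{thm}
Let $\widehat C_j$ be the completion time of job $j$ under either B-PC or S-PC, as defined in Section~\ref{sec:alg}. If all release times are zero, then
\[
\sum_jw_j\widehat C_j\le2\Big(1+\frac{m-1}{D}\Big)\sum_jw_jC_j^{OPT}.
\]
For arbitrary release times,
\[
\sum_jw_j\widehat C_j\le\Big[1+2\Big(1+\frac{m-1}{D}\Big)\Big]\sum_jw_jC_j^{OPT}.
\]
\end{theorem}

Let $S_j$ consist of $j$ and the jobs before it in the list. We will show in two steps that
\begin{align}
\widehat C_j&\le d_j:=r(S_j)+\rho\,p(S_j)/\mu,\label{eq:step1}\\
\sum_jw_jB(S_j)&\le\sum_jw_jC_j^{OPT}.\label{eq:step2}
\end{align}
These imply the theorem, because $d_j\le(1+2\rho)B(S_j)$ always, and $d_j=2\rho B(S_j)$ when the release times are zero.

\subsection{Step 1 for the Proof of Theorem~\ref{thm}: Placing the Tasks}

\begin{lemma}\label{lem:list}
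List scheduling in any order that respects the arcs satisfies \eqref{eq:step1}.
\end{lemma}

\begin{proof}
Use induction along the list, and let $b=d_j-\rho p_j/\mu$. Then $b\ge r_j$, and $b\ge d_i\ge\widehat C_i$ for every earlier job $i$. So nothing holds up job $j$ after time $b$.

Consider a task of $j$ of size $x$, and let $L_l$ be the work of $j$ already assigned to machine $l$, so that $\sum_lL_l\le p_j-x$. On machine $l$ the task would finish by time $b+(L_l+x)/v_l$. By \eqref{eq:skew}, the average of these times with weights $v_l/\mu$ is at most
\[
b+\frac{p_j+(m-1)x}{\mu}\le d_j .
\]
The task goes where it finishes earliest, so it finishes by $d_j$.
\end{proof}

\subsection{Step 2 for the Proof of Theorem~\ref{thm}: Ordering the Jobs}

\begin{lemma}\label{lem:order}
The orders of B-PC and of S-PC both satisfy \eqref{eq:step2}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:area}, the vector $C^{OPT}$ obeys \eqref{eq:load}--\eqref{eq:prec}.

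In B-PC, the choice of $s$ keeps $u\ge0$, and each job leaves with residual weight zero. Hence $w=\sum_S\lambda_Sa^S$ with all $\lambda_S\ge0$, where $S$ runs over the prefixes of the list. If $j$ lies in a prefix $S$, then $S_j\subseteq S$, so \eqref{eq:key} gives
\[
\sum_{j\in S}a^S_jB(S_j)\le B(S)\le\sum_{j\in S}a^S_jC_j^{OPT}.
\]
Multiply by $\lambda_S$ and sum over $S$.

In S-PC, job $j$ has the largest LP value in $S_j$, so \eqref{eq:key} gives $B(S_j)\le C_j^{LP}$. Moreover, $\sum_jw_jC_j^{LP}\le\sum_jw_jC_j^{OPT}$ by the choice of $C^{LP}$.
\end{proof}

This completes the proof of Theorem~\ref{thm}.

\begin{remark}
The prose description of S-PC in~\cite{ALSX} could also be read as ignoring precedence when choosing machines, and inserting the waiting times only afterwards. We do not use that reading, since the theorem is false for it. Take five machines with $v_l=6^{1-l}$ and a chain of five jobs released at time zero. Job $l$ has five tasks of size $v_l/5$, the last job has weight $1$, and the others have weight $0$. If waiting is ignored, all of job $l$ goes to machine $l$, and the final cost is $5$. Running everything on machine $1$ costs less than $6/5$. The ratio thus exceeds $4$, whereas $2\rho=3.6$.
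\end{remark}

\section{Conclusions and Future Work}

The ratios $2\rho$ for zero release times and $1+2\rho$ for arbitrary release times follow from two averages: one over the machines, in Lemma~\ref{lem:list}, and one over the sinks of a set of jobs, in \eqref{eq:key}. The second average also selects the job order, which makes solving the LP unnecessary.

We have not improved the ratios themselves, and for bounded $D$ they grow linearly with $m$. It would be interesting to know whether an equally elementary rule can approach the ratio $O(\log m/\log\log m)$ that Li~\cite{Li} obtained by LP rounding for zero release times.

\end{document}
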